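# A Short Proof of the Cutting-Plane Bound for Structural SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract** Joachims, Finley and Yu (2009) proved that their 1-slack cutting-plane algorithm stops after $O(C/\varepsilon)$ iterations, regardless of the number of training examples. The standard proofs first establish a convergence rate for the dual objective, and then argue separately that the stopping test is met. This paper gives a direct proof in the primal. We add up two elementary inequalities around a closed loop of weight vectors and apply the Cauchy-Schwarz inequality. This bounds the time needed to halve the constraint violation. The proof needs no dual program, step size, or nonlinear recurrence. It yields the original theorems for margin-rescaling and slack-rescaling, with their constants and over their full range of parameters.

**Key words:** Structural SVMs, Cutting-Plane Methods, Iteration Complexity

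## 1 Introduction

Suppose that a quadratic program (QP) has far too many constraints to list, but that its most violated constraint can be found at any given point. Training a structural SVM for parsing or sequence tagging is a problem of this kind. A cutting-plane method solves the QP over a small working set, adds the most violated constraint, and repeats until the violation is at most $\varepsilon$. The main theorem of Joachims et al (2009, Theorem 5) bounds the number of iterations by

$$\left\lceil \log_2\frac{\Delta}{4R^2C}\right\rceil+\left\lceil\frac{16R^2C}{\varepsilon}\right\rceil , \tag{1}$$

where $C$ is the regularization constant, $R$ bounds the feature differences, and $\Delta$ bounds the loss.

Earlier analyses take one of two routes. The first goes through the dual. The original proof bounds the gain of a dual line search and splits the run into three phases, treating the middle one with a differential equation as in (Teo et al, 2007). Lacoste-Julien et al (2013) simplified the analysis by identifying the algorithm with fully corrective Frank-Wolfe, so that the duality gap bound of Jaggi (2013) applies. The shortest complete argument of this type that we know is that of Bach (2015, Proposition 4 and Lemma 1). It derives a progress inequality in the dual, optimizes a step size in two cases, and solves a quadratic recurrence for the suboptimality. A second argument then finds a small gap in the last half of the run.

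The second route stays in the primal and comes from work on proximal bundle methods (e.g., Liang and Monteiro, 2021). Liang and Chen (2024, Section 3.1) give a short argument that loses a factor of $\log(1/\varepsilon)$. Liang (2024, Proposition 2.3) avoids this factor with a weighted sum. Both compare the working-set optimum with the objective at the *best or an averaged* iterate. The stopping test concerns the *current* iterate, so these bounds do not by themselves give (1).

The proof below works with the quantity in the stopping test throughout. Its key idea is to follow the iterates for a while and then return to the starting weight vector, with the slack raised just enough to be feasible. This last step obeys the same two inequalities as a step of the algorithm. Both inequalities therefore telescope, leaving a relation among the violations alone.

Several ingredients are borrowed. The two inequalities and the estimate for the first step are standard for bundle methods (cf. Liang and Chen, 2024, Lemmas 3.1, 3.2 and 3.4). Summing subgradient inequalities around a loop is the idea behind cyclic monotonicity (Rockafellar, 1966). Comparing linear with square-root growth is how Novikoff (1962) analyzed the Perceptron, and halving a gap in phases is common for Frank-Wolfe methods (e.g., Braun et al, 2019). What is new, to our knowledge, is the loop inequality (6) and the proof that results from it.

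## 2 Structural Support Vector Machines

Let $(x_1,y_1),\dots,(x_n,y_n)\in\mathscr X\times\mathscr Y$ be a training sample, $\Psi(x,y)$ a joint feature map, and $\Delta(y,\bar y)\ge 0$ a loss with $\Delta(y,y)=0$. Write

$$R=\max_{i,\bar y}\|\Psi(x_i,y_i)-\Psi(x_i,\bar y)\|,\qquad \Delta=\max_{i,\bar y}\Delta(y_i,\bar y).$$

Each labeling $\bar{\mathbf y}\in\mathscr Y^n$ defines one constraint. Its offset is $b(\bar{\mathbf y})=\frac1n\sum_i\Delta(y_i,\bar y_i)$, and its normal vector is

$$\mathbf a(\bar{\mathbf y})=\begin{cases}\frac1n\sum_i[\Psi(x_i,y_i)-\Psi(x_i,\bar y_i)] & \text{for margin-rescaling,}\\[4pt] \frac1n\sum_i\Delta(y_i,\bar y_i)[\Psi(x_i,y_i)-\Psi(x_i,\bar y_i)] & \text{for slack-rescaling.}\end{cases}$$

**Optimization Problem 1** (1-SLACK STRUCTURAL SVM (PRIMAL))

$$\min_{\mathbf w,\ \xi\ge0}\ J(\mathbf w,\xi)=\tfrac12\|\mathbf w\|^2+C\xi\qquad \text{s.t.}\quad\forall\bar{\mathbf y}\in\mathscr Y^n:\ \xi\ge b(\bar{\mathbf y})-\mathbf w^T\mathbf a(\bar{\mathbf y})$$

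We call this problem OP1. The correct labeling has $\mathbf a=\mathbf 0$ and $b=0$, so its constraint is $\xi\ge0$. By the triangle inequality, $\|\mathbf a(\bar{\mathbf y})\|\le\rho$ for all $\bar{\mathbf y}$, where

$$\rho=R\ \text{ for margin-rescaling},\qquad \rho=\Delta R\ \text{ for slack-rescaling}.$$

## 3 Training Algorithm

### 3.1 Cutting-Plane Algorithm

Algorithm 1 restates Algorithms 3 and 4 of Joachims et al (2009) in this notation. The maximization in Line 4 splits into one call of the separation oracle per example. Ties may be broken arbitrarily.

**Algorithm 1** for solving OP1.

1. Input: training sample, $C$, $\varepsilon$
2. **for** $t=1,2,\dots$ **do**
3. $\quad z_t=(\mathbf w_t,\xi_t)\leftarrow\operatorname{argmin}_{\mathbf w,\,\xi\ge0}J(\mathbf w,\xi)$ s.t. $\forall s<t:\ \xi\ge b_s-\mathbf w^T\mathbf a_s$
4. $\quad\hat{\mathbf y}\leftarrow\operatorname{argmax}_{\bar{\mathbf y}\in\mathscr Y^n}\{b(\bar{\mathbf y})-\mathbf w_t^T\mathbf a(\bar{\mathbf y})\}$
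5. $\quad(\mathbf a_t,b_t)\leftarrow(\mathbf a(\hat{\mathbf y}),b(\hat{\mathbf y}))$ and $\gamma_t\leftarrow b_t-\mathbf w_t^T\mathbf a_t-\xi_t$
6. $\quad$**if** $\gamma_t\le\varepsilon$ **then return** $z_t$

We call the constraint given by $(\mathbf a_t,b_t)$ *cut $t$*. Since $\gamma_t$ is the largest violation of any constraint at $z_t$, the raised point

$$z_t^+=(\mathbf w_t,\ \xi_t+\gamma_t)$$

satisfies every constraint of OP1. In particular, it satisfies all cuts that are found later.

### 3.2 Iteration Complexity

We first prove a bound that covers both formulations, and then read off the two original theorems.

**Theorem 1.** (ITERATION COMPLEXITY OF ALGORITHM 1)
*Let $C>0$ and $0<\varepsilon\le4\rho^2C$, and put $q=4\rho^2C/\varepsilon$. On every training sample, the number of iterations of Algorithm 1 is at most*

$$2q+2\log_2 q. \tag{2}$$

*Proof.* The precision enters only in Line 6. We may therefore let the iterations continue forever, and bound the first index $T(\varepsilon)$ at which $\gamma_t\le\varepsilon$.

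*One step.* Let $z=(\mathbf w,\xi)$ satisfy $\xi\ge0$ and cuts $1,\dots,t$. Then

$$\tfrac12\|\mathbf w-\mathbf w_t\|^2\le J(z)-J(z_t), \tag{3}$$

$$\gamma_t\le\xi-\xi_t+\rho\|\mathbf w-\mathbf w_t\|. \tag{4}$$

In (3), the right side minus the left side equals $\nabla J(z_t)^T(z-z_t)$. This is non-negative because $z_t$ minimizes $J$ over a convex set containing $z$. For (4), insert cut $t$, in the form $b_t\le\xi+\mathbf w^T\mathbf a_t$, into the definition of $\gamma_t$ and use $\|\mathbf a_t\|\le\rho$.

*The loop.* For $s,k\ge1$, consider the $k+1$ steps

$$z_s\to z_{s+1}\to\dots\to z_{s+k}\to z_s^+ .$$

The step leaving $z_t$ ends at a point that satisfies $\xi\ge 0$ and cuts $1,\dots,t$, so (3) and (4) apply to it. Let $d_t$ be the distance that the weight vector moves in this step. Over all steps together, $\xi$ increases by $\gamma_s$ and $J$ increases by $C\gamma_s$. Summing (3) and summing (4) therefore give

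$$\sum_{t=s}^{s+k}d_t^2\le2C\gamma_s\qquad\text{and}\qquad\sum_{t=s}^{s+k}\gamma_t\le\gamma_s+\rho\sum_{t=s}^{s+k}d_t . \tag{5}$$

Cancel $\gamma_s$ in the second inequality and apply Cauchy-Schwarz to obtain

$$\gamma_{s+1}+\dots+\gamma_{s+k}\ \le\ \rho\sqrt{2C(k+1)\gamma_s}. \tag{6}$$

*Halving.* Suppose that $\gamma_s\le2\varepsilon$ and that the next $k$ violations all exceed $\varepsilon$. Then (6) gives $k^2<q(k+1)$, so $k-1<k^2/(k+1)<q$. Such a stretch thus has fewer than $q+1$ iterations, and

$$T(\varepsilon)\le T(2\varepsilon)+q+2. \tag{7}$$

*The start.* We have $z_1=(\mathbf 0,0)$ and $z_1^+=(\mathbf 0,\gamma_1)$. Apply (4) to the step $z_1\to z_2$, and then (3) and (4) to the step $z_2\to z_1^+$:

$$\gamma_1-\xi_2\le\rho\|\mathbf w_2\|,\qquad\|\mathbf w_2\|^2\le C(\gamma_1-\xi_2),\qquad\gamma_2\le\gamma_1-\xi_2+\rho\|\mathbf w_2\|.$$

The first two give $\|\mathbf w_2\|\le\rho C$. The first and third then give $\gamma_2\le2\rho^2C$.

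Hence $T(\varepsilon)\le2$ when $1\le q\le2$, which proves (2) in this range. For $q>2$, doubling $\varepsilon$ halves $q$. Induction on $\lceil\log_2q\rceil$ and (7) give

$$T(\varepsilon)\le\bigl(q+2\log_2(q/2)\bigr)+q+2=2q+2\log_2q.\qquad\square$$

The next two results are Theorems 5 and 6 of Joachims et al (2009). They need one evident convention: a bound below 1 is read as 1, since the first iteration is always executed. For example, (1) equals $-1$ when $\varepsilon=4R^2C$ and $\Delta=R^2C/8$. The proof shows that the convention plays no role when $\Delta>\varepsilon$.

**Theorem 2.** (ITERATION COMPLEXITY FOR MARGIN-RESCALING)
*Let $C>0$ and $0<\varepsilon\le4R^2C$. On every training sample, the number of iterations of Algorithm 1 with margin-rescaling is at most*

$$\left\lceil \log_2\frac{\Delta}{4R^2C}\right\rceil+\left\lceil\frac{16R^2C}{\varepsilon}\right\rceil .$$

*Proof.* If $\Delta\le\varepsilon$, then $\gamma_1=b_1\le\varepsilon$ and the first iteration is the last. Otherwise $1/q<\Delta/(4\rho^2C)$. Since $\log_2q\le q/(e\ln2)\le\frac23q$, the bound of Theorem 1 satisfies

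$$2q+2\log_2q\ \le\ 4q-\log_2q\ \le\ \frac{16\rho^2C}{\varepsilon}+\log_2\frac{\Delta}{4\rho^2C}. \tag{8}$$

Now put $\rho=R$. $\square$

**Theorem 3.** (ITERATION COMPLEXITY FOR SLACK-RESCALING)
*Let $C>0$ and $0<\varepsilon\le4\Delta^2R^2C$. On every training sample, the number of iterations of Algorithm 1 with slack-rescaling is at most*

$$\left\lceil \log_2\frac{1}{4R^2\Delta C}\right\rceil+\left\lceil\frac{16R^2\Delta^2C}{\varepsilon}\right\rceil .$$

*Proof.* Argue as for Theorem 2, and put $\rho=\Delta R$ in (8). $\square$

## 4 Discussion

### 4.1 Which Steps of the Earlier Proofs are Avoided?

The dual proofs track two sequences, the suboptimality and the violation. The violation bounds the suboptimality from above, up to the factor $C$. A rate for the suboptimality therefore does not by itself imply termination, and a second argument is needed. Inequality (6) bounds later violations directly by an earlier one. One sequence suffices, and the optimum of OP1 never appears.

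The dual proofs also construct a trial point in each iteration to certify progress. This is where the dual program, the step size, and the case distinction for a clipped step come from. The loop does not require any single iteration to make progress. The change of slack in (4) may have either sign, and (6) uses only its total around the loop, which is known exactly.

### 4.2 How Strong is the Bound?

For margin-rescaling, (2) equals $8R^2C/\varepsilon+2\log_2(4R^2C/\varepsilon)$. It has half the leading constant of (1) and does not depend on $\Delta$. We claim no priority for these two features, since Bach (2015, Proposition 4) states a Frank-Wolfe bound that has both. The order $1/\varepsilon$ cannot be improved for this algorithm (Joachims et al, 2009; see also Zhang et al, 2010).

### 4.3 Which Implementations are Covered?

**Kernels.** The proof uses only inner products, so it holds in any Hilbert space of features.

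**Dropping Constraints.** We used (3) and (4) only for $z=z_{t+1}$ and for points feasible in OP1. Suppose that, after iteration $t$, earlier cuts that hold strictly at $z_t$ are deleted. By convexity, $z_t$ still minimizes $J$ subject to $\xi\ge0$ and the remaining earlier cuts. Both kinds of points satisfy these constraints and cut $t$. Hence Theorems 1–3 continue to hold.

**Caching.** The feasibility of $z_t^+$ requires the most violated constraint. Like the original theorems, ours concern the exact oracle and do not cover cuts taken from a cache.

## 5 Conclusions

We gave an elementary proof of the iteration bound for 1-slack cutting-plane training. Raising the slack of an iterate makes it feasible for all later working sets, so any stretch of the run can be closed into a loop. Summing around this loop shows that the violation drops from $2\varepsilon$ to $\varepsilon$ within $4\rho^2C/\varepsilon+2$ iterations. The bounds of Joachims et al (2009) follow by adding up these halving times.

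## References

Statement numbers for papers with an arXiv identifier refer to the arXiv versions.

Bach F (2015) Duality between subgradient and conditional gradient methods. SIAM Journal on Optimization 25(1):115–129, arXiv:1211.6302

Braun G, Pokutta S, Tu D, Wright S (2019) Blended conditional gradients: the unconditioning of conditional gradients. In: International Conference on Machine Learning (ICML), arXiv:1805.07311

Jaggi M (2013) Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In: International Conference on Machine Learning (ICML), pp 427–435

Joachims T, Finley T, Yu CNJ (2009) Cutting-plane training of structural SVMs. Machine Learning 77(1):27–59

Lacoste-Julien S, Jaggi M, Schmidt M, Pletscher P (2013) Block-coordinate Frank-Wolfe optimization for structural SVMs. In: International Conference on Machine Learning (ICML), arXiv:1207.4747

Liang J (2024) Primal-dual proximal bundle and conditional gradient methods for convex problems. arXiv:2412.00585

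Liang J, Chen Y (2024) Proximal oracles for optimization and sampling. arXiv:2404.02239

Liang J, Monteiro RDC (2021) A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. SIAM Journal on Optimization 31(4), arXiv:2003.11457

Novikoff ABJ (1962) On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata, vol 12, pp 615–622

Rockafellar RT (1966) Characterization of the subdifferentials of convex functions. Pacific Journal of Mathematics 17(3):497–510

Teo CH, Smola A, Vishwanathan SVN, Le QV (2007) A scalable modular convex solver for regularized risk minimization. In: ACM Conference on Knowledge Discovery and Data Mining (KDD), pp 727–736

Zhang X, Saha A, Vishwanathan SVN (2010) Lower bounds on rate of convergence of cutting plane methods. In: Advances in Neural Information Processing Systems (NIPS)
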